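\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtcolorbox{graybox}{colback=gray!15,colframe=white,sharp corners,left=2pt,right=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{constraint}{Constraint}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ch}{\hat{\mathbf{c}}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Xcal}{\mathcal{X}}

\title{Identifying Invariant Latent Blocks with Two Fixed-Point Sets}
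\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal representation learning asks when latent variables can be recovered from nonlinear observations of them. The main theorem of \citet{yao2025} states that every smooth representation that is invariant and sufficient equals the invariant latent block up to a diffeomorphism. This work gives a short, complete proof of a corrected form of that theorem. A correction is unavoidable, because cubing a representation can preserve all the hypotheses and destroy the conclusion. With sufficiency read as almost sure recoverability, and with no further assumption, the representation is a smooth function of the block that is bijective outside sets of probability zero. For a proper block, this function is a global diffeomorphism exactly when the block can be recovered by a locally Lipschitz map. Both facts are read off from the fixed points of encoding followed by decoding, and of decoding followed by encoding.
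\end{abstract}

\section{Introduction}
Causal representation learning (CRL) models data as unknown mixtures of latent variables, and seeks conditions under which the mixing can be undone. Many positive results use several observables that have a block of latents in common \citep{vonkugelgen2021,lyu2022,yao2024}. \citet[Thm.~3.1]{yao2025} put this pattern in abstract form. Their theorem on the identifiability of multiple invariant blocks says that a representation that respects an invariance of the data, and loses no information about the invariant block, is a diffeomorphic image of that block.

Their proof has three stages. It constructs encoders satisfying the constraints, shows that invariance removes the other latents, and infers a diffeomorphism from the preservation of information. The first stage is not needed, since the theorem concerns encoders that are already given. The inference in the third stage is invalid, and \emph{the theorem is false as printed}. We therefore cannot prove it verbatim. We prove its claim about information in full generality, and determine when its claim about diffeomorphisms holds.

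This paper makes three contributions:
\begin{itemize}[leftmargin=*]
\item We prove in a few lines that each selected representation carries all and only the information in its block (Theorem~\ref{thm:main}(a)). The proof needs no auxiliary lemma, optimization problem or entropy.
\item From the same construction we obtain the printed conclusion under a condition that is necessary as well as sufficient (Theorem~\ref{thm:main}(b)). Diffeomorphic encoders meet this condition automatically (Corollary~\ref{cor:flow}).
\item We show that the original hypotheses imply neither injectivity, nor surjectivity, nor smoothness of the inverse (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Problem Setting}
\label{sec:setting}
\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, use bold letters for random vectors, and let $z_A$ be the subvector of $z$ indexed by a nonempty set $A\subseteq[N]$. Smooth means $C^\infty$, supports are closed, and equalities between random vectors hold almost surely (a.s.).

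We work in the model of \citet{yao2025}. The latent vectors $\zb^1,\dots,\zb^K$ have densities on $\RR^N$, with supports $\Zcal^k$. The observables are $\xb^k=f_k(\zb^k)$, where $f_k:\RR^N\to\RR^D$ is a diffeomorphism onto its image. Put $\Xcal^k=f_k(\Zcal^k)$.

An \emph{invariance property} $\iota$ assigns an object to an $\RR^{|A|}$-valued random vector, and assigns the same object to a.s.\ equal vectors. Examples are the vector itself, its image under a quotient map, and its law.

\begin{definition}[Non-trivial invariance]
\label{def:inv}
Two latent vectors $\zb,\tilde\zb$ are \emph{non-trivially $\iota$-invariant on $A$} if
\begin{enumerate}[(i),topsep=0pt,itemsep=0pt]
\item $\iota(\zb_A)=\iota(\tilde\zb_A)$;
\item whenever smooth maps $u,v:\RR^N\to\RR^{|A|}$ satisfy $\iota(u(\zb))=\iota(v(\tilde\zb))$, the derivatives $\partial_q u$ and $\partial_q v$ vanish on $\RR^N$ for every $q\notin A$.
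\end{enumerate}
\end{definition}

\begin{assumption}
\label{ass:main}
We are given finitely many invariance properties $\iota_i$, with blocks $A_i\subseteq[N]$ and sets $V_i\subseteq[K]$ of size at least two. For distinct $k,k'\in V_i$, the vectors $\zb^k,\zb^{k'}$ are non-trivially $\iota_i$-invariant on $A_i$.
\end{assumption}

\textbf{Remark:} Condition (ii) is the contrapositive of \citet[Defn.~2.1(ii)]{yao2025}. It is a strong hypothesis of their theorem, and we keep it unchanged. It forces $\Zcal^k=\RR^N$ for all $k\in V_i$ whenever the block is \emph{proper}, that is, $A_i\neq[N]$ (Appendix~\ref{app:just}).

\section{Identifiability Theory via Fixed Points}
\label{sec:theory}
\textbf{High-level overview.} Invariance provides a map $h$ from the true block to the representation, and sufficiency provides a map $r$ in the other direction. Any two such maps are mutually inverse between the fixed points of $r\circ h$ and those of $h\circ r$. Identifiability then depends on how large these two sets are. All proofs are in Appendix~\ref{app:proofs}.

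\begin{definition}[Encoders and selectors]
An \emph{encoder} is a smooth map $g_k:\Xcal^k\to\Zcal^k$. For $k\in V_i$, a \emph{selector} $\phi^{(i,k)}\in\{0,1\}^N$ has $|A_i|$ ones, and $\phi^{(i,k)}\oslash g_k$ lists the corresponding coordinates of $g_k$. The true block and its selected representation are
\[
\cb^{i,k}=\zb^k_{A_i},\qquad \ch^{i,k}=u^{i,k}(\zb^k),\qquad\text{where } u^{i,k}=(\phi^{(i,k)}\oslash g_k)\circ f_k .
\]
\end{definition}

We regard $u^{i,k}$ as a smooth map on $\RR^N$. For proper blocks this is already its domain. Otherwise we fix an extension, using that a smooth vector-valued map on a closed set extends smoothly to the ambient space \citep[Lemma~2.26]{lee2013}.

\begin{definition}[Block-identifiability, as in \citealp{yao2025}]
\label{def:block}
The block $\cb^{i,k}$ is \emph{block-identified} if $\ch^{i,k}=h(\cb^{i,k})$ for a diffeomorphism $h:\RR^{|A_i|}\to\RR^{|A_i|}$.
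\end{definition}

\begin{constraint}[Invariance]
\label{con:inv}
For all $i$ and $k,k'\in V_i$, we have $\iota_i(\ch^{i,k})=\iota_i(\ch^{i,k'})$.
\end{constraint}

\begin{constraint}[Sufficiency]
\label{con:suf}
For all $i$ and $k\in V_i$, there is a Borel map $r:\RR^{|A_i|}\to\RR^{|A_i|}$, called a \emph{decoder}, with $r(\ch^{i,k})=\cb^{i,k}$.
\end{constraint}

\begin{graybox}
\textbf{Intuition:} Sufficiency says that no information about the block is lost. \citet{yao2025} write this as $I(\cb;\ch)=H(\cb)$. Taken literally, with differential entropy, that formula can reject the true block and accept a constant. Constraint~\ref{con:suf} is equivalent to imposing the same formula on every finite quantization of the block (Appendix~\ref{app:just}). It asks for no regularity of $r$ beyond measurability.
\end{graybox}

\begin{theorem}[Identifiability of invariant blocks]
\label{thm:main}
Let Assumption~\ref{ass:main} and Constraints~\ref{con:inv} and~\ref{con:suf} hold. For any $i$ and $k\in V_i$, write $n=|A_i|$, $\cb=\cb^{i,k}$ and $\ch=\ch^{i,k}$.
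\begin{enumerate}[(a),topsep=0pt,itemsep=0pt]
\item There is a smooth $h:\RR^n\to\RR^n$ with $\ch=h(\cb)$. It restricts to a bijection $S\to T$ with Borel inverse, where $S,T$ are Borel sets and $P(\cb\in S)=P(\ch\in T)=1$.
\item Suppose $\Zcal^k=\RR^N$, as is automatic for a proper block. Then $\cb$ is block-identified if and only if the decoder can be chosen locally Lipschitz on $\RR^n$.
\end{enumerate}
\end{theorem}

\begin{graybox}
\textbf{Discussion:} Part (a) says that $\cb$ and $\ch$ determine each other, for any number of blocks, overlapping or not. Part (b) gives the diffeomorphism as soon as, for instance, a ReLU network decodes the block exactly. Since (b) is an equivalence, any other hypothesis that restores the printed conclusion must imply this one. The original statement has $k\in[K]$, but its selectors, constraints and proof concern $k\in V_i$, as here.
\end{graybox}

\textbf{What if the encoder is invertible?} A decoder refers to the unobserved block, so it is useful to have a condition on the encoder alone. Exchanging the roles of $h$ and $r$ in the proof gives one.

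\begin{corollary}[Diffeomorphic encoders]
\label{cor:flow}
Let Assumption~\ref{ass:main} and Constraint~\ref{con:inv} hold, and let $k\in V_i$. If $\Zcal^k=\RR^N$ and $g_k:\Xcal^k\to\Zcal^k$ is a diffeomorphism, then $\cb^{i,k}$ is block-identified. Sufficiency need not be assumed.
\end{corollary}

\textbf{Can the regularity condition be dropped?} It cannot, even with two Gaussian views and no mixing.

\begin{proposition}[Failure of the unqualified statement]
\label{prop:sharp}
For each of the maps
\[
h(a)=a^3,\qquad h(a)=\arctan a,\qquad h(a_1,a_2)=(a_1,a_1a_2),
\]
there are a model, encoders and selectors satisfying Assumption~\ref{ass:main} and Constraints~\ref{con:inv} and~\ref{con:suf}, such that $\ch=h(\cb)$ and $\cb$ is not block-identified.
\end{proposition}

The first example does not depend on how sufficiency is formalized. The variables $\cb$ and $\cb^3$ generate the same $\sigma$-algebra, so any criterion that depends only on information and accepts the true block also accepts its cube.

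\section{Related Works}
\textbf{The invariance principle.} The model, the two constraints and the target statement are due to \citet{yao2025}. The opening step of our proof, which applies Definition~\ref{def:inv}(ii) to the selected encoders, is also theirs, and we give it in full. The fixed-point argument replaces the rest of their proof.

\textbf{Multiview CRL.} Block-identifiability was introduced by \citet{vonkugelgen2021}, who ask for an invertible $h$. The selectors come from \citet{yao2024}. For paired views, \citet{vonkugelgen2021} and \citet[Thm.~1]{lyu2022} identify the shared block using invertible encoders, and so anticipate Corollary~\ref{cor:flow}. These works derive an analogue of condition (ii) from a concrete sampling model. The abstract theorem assumes it, so our proof does not replace that part of their analysis.

\textbf{Multi-environment CRL.} \citet{huang2026} define identification through equality of $\sigma$-algebras up to null sets, which is what Theorem~\ref{thm:main}(a) yields. They also give a counterpart of Corollary~\ref{cor:flow} for invariance in law, with independent invariant and variant latents.

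\textbf{Information and topology.} \citet{amjad2020} point out that mutual information is typically infinite for deterministic encoders and is unchanged by bijections. The open-and-closed argument in part (b) is a standard device of differential topology.

\section{Conclusion}
Invariance and sufficiency give two maps that invert each other with probability one. With full support, a locally Lipschitz decoder turns this into a global diffeomorphism, and without such a decoder there is none. Applications that differentiate the inverse of the identification map should therefore check this condition. We have not addressed which data-generating processes satisfy Definition~\ref{def:inv}(ii).

\appendix
\section{Proofs}
\label{app:proofs}
The proof of the main theorem is Appendix~\ref{app:main}. The other subsections justify its formulation, derive the corollary and verify the counterexamples.

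\subsection{Assumption Justification}
\label{app:just}
\textbf{Proper blocks force full support.} Let $\zb,\tilde\zb$ satisfy Definition~\ref{def:inv}, and let $q\in[N]\setminus A$. Suppose that $\zb$ a.s.\ avoids an open ball. Take a nonzero smooth $\beta:\RR^N\to\RR^{|A|}$ with compact support in that ball, and set $u(z)=z_A+\beta(z)$ and $v(z)=z_A$. Then $u(\zb)=\zb_A$ a.s., so (i) and (ii) give $\partial_q\beta\equiv0$. A compactly supported map that is constant along all lines in one direction is zero, a contradiction.

\textbf{The meaning of sufficiency.} Let $\cb$ be a scalar Gaussian of variance $1/(2\pi e)$, so that its differential entropy is zero. The literal identity $I(\cb;\ch)=H(\cb)$ holds when $\ch$ is constant. It fails for $\ch=\cb$, where the mutual information is infinite.

Suppose instead that $I(\yb;\ch)=H(\yb)$, with Shannon entropy, for every finite-valued Borel function $\yb$ of $\cb$. This says $H(\yb\mid\ch)=0$, or equivalently that each such $\yb$ is a.s.\ a Borel function of $\ch$. Choose finite-valued Borel maps $Q_m$ converging pointwise to the identity, and write $Q_m(\cb)=r_m(\ch)$. Then $r=\lim_m r_m$, set to zero where the limit does not exist, is a decoder. Conversely, a decoder makes every such $\yb$ a Borel function of $\ch$.

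\subsection{Proof for Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
(a) Write points of $\RR^N$ as $(a,s)$, where $a$ collects the coordinates in $A_i$, and let $u=u^{i,k}$. Pick $k'\in V_i\setminus\{k\}$. By Constraint~\ref{con:inv}, Definition~\ref{def:inv}(ii) applies to $u$ and $u^{i,k'}$, so $\partial u/\partial s\equiv0$. Thus
\begin{equation}
\label{eq:h}
u(a,s)=u(a,0)=:h(a),
\end{equation}
with $h$ smooth and $\ch=h(\cb)$. Given a decoder $r$, define the Borel sets
\[
S=\{a\in\RR^n: r(h(a))=a\},\qquad T=\{b\in\RR^n: h(r(b))=b\}.
\]
Applying $h$ to the first equation gives $h(S)\subseteq T$, and applying $r$ to the second gives $r(T)\subseteq S$. Hence $h:S\to T$ and $r:T\to S$ are mutually inverse. Constraint~\ref{con:suf} says that $\cb\in S$ a.s., and so $\ch\in T$ a.s.

(b) Let $r$ be locally Lipschitz. Then $S$ and $T$ are closed. Since $\cb$ has full support, $S=\RR^n$ and $T=h(\RR^n)$. Fix $a,w\in\RR^n$, and let $L$ be a Lipschitz constant of $r$ near $h(a)$. For small $t>0$,
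\[
\|w\|=\frac{\|r(h(a+tw))-r(h(a))\|}{t}\le L\,\frac{\|h(a+tw)-h(a)\|}{t}.
\]
Letting $t\to0$ gives $\|w\|\le L\|Dh(a)w\|$, so $Dh(a)$ is invertible. By the inverse function theorem, $h$ is a local diffeomorphism, and its image $T$ is open. Being also closed and nonempty, $T=\RR^n$. So $h$ is a bijective local diffeomorphism, hence a diffeomorphism. Conversely, if $\cb$ is block-identified, the inverse of the diffeomorphism is a smooth, hence locally Lipschitz, decoder.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:flow}}
\begin{proof}
The map $\Psi=g_k\circ f_k$ is a diffeomorphism of $\RR^N$. List its selected coordinates first. By~\eqref{eq:h}, which used only invariance, the first $n$ coordinates of $\Psi(a,s)$ are $h(a)$. The smooth map $r(b)=[\Psi^{-1}(b,0)]_{A_i}$ therefore satisfies $h\circ r=\mathrm{id}$. The proof of (b) shows that a smooth self-map of $\RR^n$ with a locally Lipschitz left inverse on $\RR^n$ is a diffeomorphism. Applied to $r$, this shows that $r$ and $h=r^{-1}$ are diffeomorphisms.
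\end{proof}

\subsection{Proof for Proposition~\ref{prop:sharp}}
\begin{proof}
Take $n=1$ for the first two maps and $n=2$ for the third. Let $\cb\in\RR^n$ and $\mathbf{s}_1,\mathbf{s}_2\in\RR$ be independent standard Gaussians, and set $\xb^k=\zb^k=(\cb,\mathbf{s}_k)$ for $k=1,2$. Use a single block $A=[n]$, with $V=\{1,2\}$ and $\iota$ the identity.

Condition (i) is clear. If $u(\cb,\mathbf{s}_1)=v(\cb,\mathbf{s}_2)$ a.s.\ for smooth $u,v$, then continuity and full support give $u(a,s)=v(a,s')$ for all $a,s,s'$. So neither map depends on its last argument, which is (ii).

Let $g_1(a,s)=g_2(a,s)=(h(a),s)$, and select the first $n$ coordinates. Both representations equal $h(\cb)$, so Constraint~\ref{con:inv} holds. Constraint~\ref{con:suf} holds with the respective decoders
\[
r(b)=\sqrt[3]{b},\qquad r(b)=\tan b,\qquad r(b_1,b_2)=(b_1,b_2/b_1),
\]
each set to zero where it is undefined.

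A diffeomorphism as in Definition~\ref{def:block} would agree with $h$ almost everywhere, hence everywhere by continuity. But the first map has derivative zero at the origin, the second is not onto, and the third collapses the line $a_1=0$.

As in every multiview model with a shared block, the pair $(\zb^1,\zb^2)$ above has no joint Lebesgue density. Requiring one does not help. Take instead independent standard Gaussians $\xb^k=\zb^k\in\RR^n$, with $N=n$, $A=[N]$, $\iota$ the law, and $g_1=g_2=h$. Then (i) and both constraints hold, (ii) is vacuous, and block-identifiability fails for the same reasons.
\end{proof}

\end{document}
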